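# When Shallow Networks Also Avoid the Curse of Dimensionality: Compositional Functions of Bounded Path Weight at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a function on $[-1,1]^n$ be composed, along any finite acyclic graph, of affine maps and Lipschitz functions of at most $d$ variables. Its *path weight* $\Lambda$ is the sum, over input–output paths, of the products of the Lipschitz constants. We prove that one hidden layer of $ne^{Q}$ units approximates it uniformly within $\epsilon$, where $Q=\exp(C_d\log^3(2+\Lambda/\epsilon))$ does not depend on the dimension or on the size or depth of the graph. The exponent must grow at least as a power of $\Lambda/\epsilon$. For balanced binary trees this gives a sharp threshold, at Lipschitz constant $1/2$, for a superpolynomial advantage of depth at fixed accuracy. We also show that networks of polynomial size and polynomial path weight can be approximated with polylogarithmic depth and polynomial size.

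## 1 A theory of when depth is needed

### 1.1 Introduction

The claim that deep networks avoid the curse of dimensionality while shallow ones do not has two halves. Poggio, Mhaskar, Rosasco, Miranda and Liao [1] prove the first for compositional functions such as

$$f(x_1,\dots,x_4)=h_2\big(h_{11}(x_1,x_2),\,h_{12}(x_3,x_4)\big).$$

For the second they give examples and a heuristic: a shallow network cannot mirror the graph, so it should find such an $f$ as hard as a generic function of $n$ variables.

We study the second half as $n$ grows. What matters turns out to be the factor by which errors may be amplified on their way through the graph. We call it the path weight $\Lambda$. It is at most $1$ on the classes of [1], and for a ReLU network it is the $\ell_1$ path norm. Our theorems have the following implications.

1. For fixed in-degree and fixed $\Lambda/\epsilon$, a shallow network needs only $O(n)$ units, **whatever the depth and size of the graph** (Theorem 1). At fixed accuracy, shallow networks therefore suffer no curse of dimensionality on the classes of [1].
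2. On balanced binary trees whose constituents are $\lambda$-Lipschitz in each argument, the worst-case shallow complexity at a small fixed accuracy is $O(n)$ for $\lambda\le 1/2$. It is at least $\exp(n^{c(\lambda)})$ for every $\lambda>1/2$ (Corollary 2).
3. If the size of a ReLU network, its path norm and $1/\epsilon$ are polynomial in $n$, then depth $O(\log^3n)$ and polynomial size suffice to approximate it (Theorem 2).
4. The product $x_1\cdots x_n$, the prototype of compositionality in [1], has shallow approximations of size polynomial in $n$ and $1/\epsilon$ (Proposition 2).

## 2 Previous theoretical work

The closest result known to us is due to Venturi, Jelassi, Ozuch and Bruna [2]. They approximate networks of *fixed* depth with bounded layer norms by shallow networks of size polynomial in the dimension, at fixed accuracy. The exponent in their bound grows exponentially with the depth. Similar results hold for radial functions [3] and for kernel approximation of $\ell_1$-bounded networks of fixed depth [4]. These arguments replace each layer by a polynomial, so degrees multiply from layer to layer. They give no useful bound at the depth $\log_2n$ of a binary tree. Removing the dependence on depth is the main task here.

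The path norm was studied in [5], and path sampling in [6]. Depth-independent bounds on sample complexity appear in [7]. The recent paper [8] treats compositional targets with norm-constrained deep networks.

Several of our tools are borrowed. Newton's method has been used to evaluate recurrences in parallel [9]. Following a family of smoothed problems by short Newton steps is the idea of interior-point methods [10]. Passing from an average to a finite sum is the Maurey–Barron argument [11].

Our lower bound is Daniely's construction [12], with a rank argument in place of his bound on the weights. Separations against arbitrary ridge sums are also studied in [13]. We use the lower bound only to locate the threshold.

## 3 Function approximation and path weight

### 3.1 Compositional functions

Let $I=[-1,1]$. Approximation is in the sup norm on $I^n$, and the complexity of a network is its number of units. A shallow network is a sum $\sum_{k\le N}a_k\sigma(\langle w_k,x\rangle+b_k)$.

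Let $\mathcal G$ be a finite directed acyclic graph with one sink. Each source carries a coordinate of $x$. Every other node $v$ has children $v_1,v_2,\dots$ and computes

$$u_v=h_v(\mathbf u_v),\qquad \mathbf u_v=(u_{v_1},u_{v_2},\dots).$$

Boldface will always denote the vector of values at the children. We assume that each constituent $h_v$ is affine or has at most $d$ arguments, where $d\ge2$, and that

$$|h_v(z)-h_v(z')|\le\sum_i\lambda_{vi}|z_i-z_i'|.$$

A constituent given only on a box is extended by projecting its argument onto that box. The value $f$ of the sink is a *$\mathcal G$-function*.

**Definition 1.** Put $\Lambda_v=1$ at sources and $\Lambda_v=\sum_i\lambda_{vi}\Lambda_{v_i}$ elsewhere. The *path weight* $\Lambda$ is the value at the sink.

For a network with a 1-Lipschitz activation, $d=2$ is admissible. In that case $\Lambda$ is at most the product of the $\ell_\infty$ operator norms of the weight matrices, and the biases are unrestricted.

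Throughout, $L=\log(2+\Lambda/\epsilon)$. Constants $C$, and those in $O(\cdot)$, depend only on $d$ unless stated otherwise.

### 3.2 Shallow networks

**Theorem 1.** *Let $f$ be a $\mathcal G$-function with path weight $\Lambda$, and let $\epsilon>0$. For some $Q\le\exp(CL^3)$ the following hold.*

*(a) $f$ is within $\epsilon$ of a polynomial of total degree at most $Q$.*

*(b) Let $\sigma$ be the ReLU, or any $C^\infty$ function that is not a polynomial. Then $f$ is within $\epsilon$ of a shallow network with at most $ne^{Q}$ units, each reading at most $Q$ coordinates.*

*Notes.* The factor $n$ is needed. Given at most $n/2$ weight vectors, an extreme point of the section of $I^n$ orthogonal to them has at least $n/2$ coordinates equal to $\pm1$. The network has the same value there as at $0$. It therefore cannot approximate $\frac1n\sum|x_i|$, which has $\Lambda=1$, with error below $1/4$.

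In the class $W_m^{n,2}$ of [1], and in its analogue for general graphs, the sup norms of the partial derivatives of each constituent sum to at most $1$. Hence $\Lambda\le1$.

**Corollary 1.** *For every $m\ge1$, each $f\in W_m^{n,2}$ is within $\epsilon$ of a shallow network with $C(\epsilon)\,n$ units, where $C(\epsilon)$ depends only on $\epsilon$.*

This does not contradict the rates in [1], which concern $\epsilon\to0$ at fixed $n$.

### 3.3 Networks of small depth

**Theorem 2.** *Let $f$ be a $\mathcal G$-function with path weight $\Lambda$, where $\mathcal G$ has $S\ge2$ edges. Then $f$ is within $\epsilon$ of*

*(a) a ReLU network of depth $O(L^2\log S)$ with at most $\big(S(2+\Lambda/\epsilon)\big)^{C}$ units;*

*(b) a ReLU network of depth $O(L^2)$ with at most $n\exp(CL^3)$ units.*

The proofs of both theorems rest on four observations.

- After normalization, a constituent can be nonlinear only by shrinking the range of its values. The total nonlinearity along a random path is therefore bounded in expectation.
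- All constituents can be smoothed at once, with an error that does not grow with depth.
- A smoothed constituent contracts wherever it is curved. Newton's method for the whole graph then has a radius of convergence independent of the graph.
- A Newton step can be estimated by a random walk that inspects few nodes.

## 4 General graphs: proofs of the upper bounds

### 4.1 A budget for nonlinearity

We may assume $\Lambda>0$. Split affine nodes into affine nodes with at most two arguments; this preserves $\Lambda$ and leaves $O(S)$ nodes. Delete the edges with $\lambda_{vi}\Lambda_{v_i}=0$, which carry constant or irrelevant values. Replace $u_v(x)$ by $(u_v(x)-u_v(0))/\Lambda_v$. The new constituents satisfy

$$h_v(0)=0,\qquad |h_v(z)-h_v(z')|\le\sum_i\alpha_{vi}|z_i-z_i'|,\qquad \alpha_{vi}=\frac{\lambda_{vi}\Lambda_{v_i}}{\Lambda_v}>0,\quad\sum_i\alpha_{vi}=1.\tag{1}$$

Put $\delta=\min\{1/2,\epsilon/(4\Lambda)\}$. It suffices to approximate the normalized $f$ within $4\delta$. We omit the index $v$ when it is clear.

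Define intervals $D_v=I$ at sources and $D_v=h_v(\prod_iD_{v_i})$ elsewhere. They contain $0$ and all values of $u_v$. Let $r_v\le 2$ be the length of $D_v$, and set

$$\gamma_v=\sum_i\alpha_ir_{v_i}-r_v\in[0,2],\qquad R_v=2-r_v\in[0,2].$$

Then $R_v=0$ at sources, and elsewhere

$$R_v=\gamma_v+\sum_i\alpha_iR_{v_i}.\tag{2}$$

The *walk* moves from $v$ to $v_i$ with probability $\alpha_{vi}$, until it reaches a source. By (2), the expected sum of the $\gamma_v$ along it is at most $2$, from any starting node.

**Lemma 1.** *One can redefine $h_v$ outside $\prod_iD_{v_i}$, preserving (1), so that for some signs $s_i=\pm1$*

$$h_v(z)=\sum_is_i\alpha_iz_i+\rho_v(z),\qquad \sup\rho_v-\inf\rho_v\le2\gamma_v.$$

*In particular $|\rho_v|\le2\gamma_v$.*

*Proof.* Let $h$ attain its minimum and maximum on the box at $z^-$ and $z^+$. Choose $s_i$ with $s_i(z_i^+-z_i^-)\ge0$, and define $\rho$ on the box by the displayed formula.

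By (1), $\rho$ is nonincreasing in each $s_iz_i$. Its oscillation is therefore $\rho(c^-)-\rho(c^+)$, where $c^-$ and $c^+$ are the corners at which all the $s_iz_i$ are least and greatest. Since $\sum\alpha_i|z_i^+-z_i^-|\ge r_v$,

$$h(c^+)-h(c^-)\ge r_v-\sum_i\alpha_i\big(r_{v_i}-|z_i^+-z_i^-|\big)\ge r_v-\gamma_v.$$

Thus $\rho(c^-)-\rho(c^+)\le\sum\alpha_ir_{v_i}-r_v+\gamma_v=2\gamma_v$.

Extend $\rho$ by projecting its argument onto the box. Along the $i$-th coordinate the new $h$ has slope $s_i\alpha_i$ outside $D_{v_i}$, so (1) persists. The last claim follows from $\rho(0)=0$. $\square$

We use these extensions from now on. They do not change $f$ on $I^n$.

### 4.2 Smoothing all constituents

Let $Z$ have independent coordinates with density $\frac12e^{-|t|}$. For $\kappa\ge0$ put $h_v^\kappa(z)=\mathbb E\,h_v(z+\kappa Z)$, and define $\rho_v^\kappa$ likewise. Let $u_v^\kappa(x)$ be the node values when every $h_v$ is replaced by $h_v^\kappa$.

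Lemma 1 gives $|u_v^\kappa|\le\sum\alpha_i|u_{v_i}^\kappa|+2\gamma_v$. By (2) and induction,

$$|u_v^\kappa|\le1+2R_v\le5.\tag{3}$$

**Lemma 2.** *For all $\kappa,\kappa'\ge0$, $B>0$, $x\in I^n$ and $v$,*

$$|u_v^\kappa-u_v^{\kappa'}|\le B|\kappa-\kappa'|+4de^{-B}.$$

*Proof.* Put $\tau=\kappa-\kappa'$ and

$$e_v=u_v^\kappa-u_v^{\kappa'}=\mathbb E\big[h(\mathbf u^\kappa+\kappa Z)-h(\mathbf u^{\kappa'}+\kappa'Z)\big].$$

The event $\mathcal E=\{\|Z\|_\infty\le B\}$ fails with probability at most $de^{-B}$. Each $Z_i$ remains symmetric when conditioned on $\mathcal E$ or on its complement.

On $\mathcal E$ we use (1) and the identity $\frac12(|e+t|+|e-t|)=\max(|e|,|t|)$. The conditional expectation is at most

$$\sum_i\alpha_i\,\mathbb E\big[\,|e_{v_i}+\tau Z_i|\;\big|\;\mathcal E\big]\le\sum_i\alpha_i\max(|e_{v_i}|,B|\tau|)$$

in absolute value.

Off $\mathcal E$ we use Lemma 1. The noise averages out of the linear part, so the bound is $\sum\alpha_i|e_{v_i}|+2\gamma_v$. Together,

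$$|e_v|\le\sum_i\alpha_i\max(|e_{v_i}|,B|\tau|)+2de^{-B}\gamma_v.$$

Induction with (2) gives $|e_v|\le B|\tau|+2de^{-B}R_v$. $\square$

For $\kappa>0$ define the normalized slopes $b_i=\partial_ih^\kappa/\alpha_i\in[-1,1]$. Each of $1\pm b_i$ is the convolution of the nonnegative function $1\pm\partial_ih/\alpha_i$ with the density of $\kappa Z$. Translating that density by $y$ changes it by a factor at most $e^{\|y\|_1/\kappa}$. Hence

$$(1\pm b_i)(z)\le e^{\|z-a\|_1/\kappa}(1\pm b_i)(a)\qquad\text{for all }z,a.$$

Choose the sign for which the value at $a$ is $1-|b_i(a)|$, and apply the inequality in both directions. This gives

$$|b_i(z)-b_i(a)|\le\big(e^{\|z-a\|_1/\kappa}-1\big)\big(1-|b_i(a)|\big).\tag{4}$$

So a slope can vary only in proportion to the contraction that it provides.

### 4.3 Newton's method on the graph

Let $T_v(a;z)=h_v^\kappa(a)+\sum_i\alpha_ib_i(a)(z_i-a_i)$ be the tangent plane at an *anchor* $a$.

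**Lemma 3.** *Fix $x$, and let $t=\kappa/(8d)$. For each non-source node let $a_v$ be a possibly random anchor with $\|a_v-\mathbf u_v^\kappa\|_\infty\le t$. Define $y_v=u_v$ at sources and $y_v=\mathbb E\,T_v(a_v;\mathbf y_v)$ elsewhere. Then $|y_v-u_v^\kappa|\le t/7$ for all $v$.*

*Proof.* Integrate (4) along the segment from $a$ to $\mathbf u^\kappa$. Since $e^{1/8}-1<1/7$,

$$|T(a;\mathbf u^\kappa)-u_v^\kappa|\le\frac t7\sum_i\alpha_i(1-|b_i(a)|).$$

If the claim holds at the children, then also

$$|T(a;\mathbf y)-T(a;\mathbf u^\kappa)|\le\frac t7\sum_i\alpha_i|b_i(a)|.$$

The two bounds add up to $t/7$. Take expectations. $\square$

We now reduce the smoothing gradually. Set

$$B=2\log\frac{2048d^2}{\delta},\qquad t_j=10\Big(1-\frac1{64dB}\Big)^j,\qquad\kappa_j=8dt_j,\qquad u_v^{(j)}=u_v^{\kappa_j}.$$

Let $J$ be the first index with $B\kappa_J\le\delta/4$. Then

$$J=O(\log^2(1/\delta)),\qquad\frac{\delta}{64dB}\le t_J\le\frac\delta{32dB}.$$

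Since $e^{B/2}\ge B$, we also have $4de^{-B}\le t_J/8$. For $1\le j\le J$, Lemma 2 now gives $|u_v^{(j)}-u_v^{(j-1)}|\le t_{j-1}/4$. Therefore

$$|z-u_v^{(j-1)}|\le t_{j-1}/2\quad\Longrightarrow\quad|z-u_v^{(j)}|\le t_j.\tag{5}$$

At the two ends of the schedule, (3) and Lemma 2 give

$$|u_v^{(0)}|\le t_0/2,\qquad|u_v^{(J)}-u_v|+t_J/2\le\delta/2.\tag{6}$$

Starting from the guess $0$ at every node, $J$ linear recursions thus determine $f$ within $\delta/2$.

### 4.4 Sampling the Newton steps

**Proposition 1.** *There are an integer $q\le\exp(C\log^3(1/\delta))$ and a random function $F:I^n\to[-5,5]$, with finitely many realizations, such that $|\mathbb EF-f|\le\delta$ on $I^n$. Every realization depends on at most $q$ coordinates and is $q$-Lipschitz for $\|\cdot\|_\infty$.*

*Proof.* **Marks.** Define numbers, independent of $x$, by

$$p_{vi}=\min\Big(1,\frac{\gamma_v}{\kappa_J\alpha_{vi}}\Big),\qquad p_v=\sum_i\alpha_{vi}p_{vi}.$$

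Since $\kappa_J\le1$ and $\gamma_v\le2$, we have $\gamma_v/2\le p_v\le d\gamma_v/\kappa_J$.

Let $\kappa\ge\kappa_J$. Differentiating the smoothing density gives $|\partial_i\rho_v^\kappa|\le2\gamma_v/\kappa$. Hence

$$0\le1-s_ib_i\le2p_{vi}.\tag{7}$$

When $\gamma_v>0$ and $\|a\|_\infty\le5$, define a multiplier and a reward by

$$\mu_{vi}(a)=s_i+\frac{b_i(a)-s_i}{p_{vi}},\qquad\nu_v(a)=\frac{T_v(a;0)}{p_v}=\frac{\rho_v^\kappa(a)-\langle\nabla\rho_v^\kappa(a),a\rangle}{p_v}.$$

By (7), $|\mu_{vi}|\le1$ and $|\nu_v|\le(2\gamma_v+10p_v)/p_v\le14$.

By (4) and (7), the partial derivatives of $b_i$ are bounded by $2p_{vi}/\kappa$. Also $\partial_{a_k}T_v(a;0)=-\sum_i\alpha_ia_i\,\partial_kb_i(a)$. So $\mu_{vi}$ and $\nu_v$ are $O(1/\kappa_J)$-Lipschitz.

**The score of a walk.** Run the walk, keeping a weight $W$, initially $1$, and a score, initially $0$. Mark each step $v\to v_i$ independently with probability $p_{vi}$.

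- At an unmarked step, multiply $W$ by $s_i$.
- At a marked step, obtain an anchor $a$ for $v$. Add $W\nu_v(a)$ to the score, and then multiply $W$ by $\mu_{vi}(a)$.
- On reaching a source carrying $x_l$, add $Wx_l$ to the score.

Suppose each anchor is drawn afresh, from a law depending only on $v$ and $x$. Then the expected score $y_v$ from $v$ satisfies

$$y_v=\sum_i\alpha_i\Big[(1-p_{vi})s_iy_{v_i}+p_{vi}\,\mathbb E\big(\nu_v(a)+\mu_{vi}(a)y_{v_i}\big)\Big]=\mathbb E\,T_v(a;\mathbf y_v).\tag{8}$$

This includes the case $\gamma_v=0$, where $h_v$ is linear and no mark occurs. By (2), the expected number of marks is at most $2d/\kappa_J$.

**The estimators.** Put

$$K=\Big\lceil\frac{224d}{\kappa_Jt_J}\Big\rceil,\qquad\zeta=\frac{t_J}{480dK^2},\qquad M=\Big\lceil\frac{(75K)^2}{\zeta t_J^2}\Big\rceil.$$

All of $K$, $1/\zeta$ and $M$ are at most $\delta^{-C}$.

Let $F_v^0=0$. For $j\ge1$, define $F_v^j$ from $M$ independent walks started at $v$, with $\kappa=\kappa_j$. Stop a walk as soon as its $K$-th mark has been processed. As the anchor at a node $w$, use fresh independent copies of $F_{w_1}^{j-1},F_{w_2}^{j-1},\dots$. Average the scores and clip the result to $[-5,5]$.

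We claim that for all $x$, $v$ and $j\le J$,

$$\Pr\big(|F_v^j-u_v^{(j)}|>t_j/2\big)\le\zeta.\tag{9}$$

For $j=0$ this is (6). Assume it for $j-1$. Define an *ideal* walk by replacing every anchor coordinate that is farther than $t_j$ from the corresponding value $u^{(j)}$ by that value. By (8) and Lemma 3, the unstopped ideal walk has expected score $y_v$ with $|y_v-u_v^{(j)}|\le t_j/7$. In particular $|y_w|\le7$ at every node $w$.

There are three further errors.

- *Stopping.* The omitted part of the score has conditional expectation $Wy_w$, where $w$ is the node reached and $|W|\le1$. By Markov's inequality, stopping changes the mean by at most $14d/(\kappa_JK)\le t_J/16$.
- *Bad anchors.* Stopped scores are bounded by $15K$. By (5) and the induction hypothesis, the actual and ideal stopped scores differ with probability at most $Kd\zeta$. Their means therefore differ by at most $30K^2d\zeta=t_J/16$.
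- *Averaging.* By Chebyshev's inequality, the average of $M$ scores is within $t_J/5$ of its mean, except with probability $\zeta$.

Since $\frac17+\frac18+\frac15<\frac12$, and clipping cannot increase the error by (3), we obtain (9).

Let $F$ be $F_v^J$ at the sink. By (6) and (9), $|\mathbb EF-f|\le\delta/2+6\zeta\le\delta$.

**Size of a realization.** The paths and marks do not depend on $x$. Once they are fixed, $F$ is a formula with $J$ stages. It involves at most $(2MKd)^J$ walks, each reading at most one coordinate directly.

Unmarked steps contribute only fixed signs. A score is thus a sum of at most $K+1$ signed products, each with at most $K+1$ factors. It is $O(K^2/\kappa_J)$-Lipschitz in its anchors and in $x$. So $F$ is $(CK^2/\kappa_J)^J$-Lipschitz. Take for $q$ an integer upper bound on these two $J$-th powers, and recall that $J=O(\log^2(1/\delta))$. $\square$

### 4.5 From formulas to networks

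We use two standard facts, for $0<\eta\le1$ and $V,H\ge1$.

**(A)** Let a random function on $I^n$ be bounded by $V$ and $H$-Lipschitz for $\|\cdot\|_\infty$. Then some average of $O\big(n(V/\eta)^2\log(2+H/\eta)\big)$ realizations is uniformly within $\eta$ of its mean. This is Hoeffding's inequality with a union bound over a grid of mesh $\eta/(4H)$.

**(B)** An $H$-Lipschitz function on $[-V,V]^d$ is within $\eta$ of a shallow ReLU network with $(2HV/\eta)^{C}$ units. In one variable, $O(HV/\eta)$ units suffice, by linear interpolation. In $d$ variables, extend the function periodically by reflection, approximate it by a trigonometric polynomial using Jackson's theorem, and interpolate each cosine.

**Proposition 2.** *For $0<\eta\le1/2$, the product $x_1\cdots x_k$ is within $\eta$ on $I^k$ of a shallow ReLU network with $O(k^3\eta^{-4}\log(k/\eta))$ units.*

*Proof.* Let $m$ be a random odd integer, of either sign, with probabilities $4/(\pi m)^2$. The Fourier series of the triangle wave says that $t=\mathbb E\,e^{\mathrm i\pi m(1-t)/2}$ for $t\in I$. With independent copies $m_l$,

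$$x_1\cdots x_k=\mathbb E\cos\Big(\frac\pi2\sum_lm_l(1-x_l)\Big).$$

Replace the cosine by $0$ if some $|m_l|$ exceeds $m_0=\lceil3k/\eta\rceil$. This event has probability at most $k/m_0\le\eta/3$. By (A), an average of $O(k\eta^{-2}\log(k/\eta))$ terms is within $\eta/3$ of the new mean. Each cosine is interpolated within $\eta/3$ by $O(km_0/\eta)$ units. $\square$

*Proof of Theorem 1.* Fix a realization of $F$, and let $m=\lceil q^3/\delta^2\rceil$. Replace each coordinate $x_l$ that it reads by the average $\xi_l$ of $m$ independent signs with mean $x_l$. Then $\mathbb E\|\xi-x\|_\infty\le\sqrt{q/m}$, so $|\mathbb E_\xi F(\xi)-F(x)|\le\delta$.

Now $F(\xi)$ is a function of at most $Q_0=qm$ signs. Its multilinear expansion has at most $2^{Q_0}$ coefficients, each bounded by $5$. The expectation of a product of distinct signs is a monomial in $x$. Averaging also over $F$, we obtain a polynomial $P$ with $|P-f|\le2\delta$. It has degree at most $Q_0$, and its coefficients have absolute sum at most $5\cdot2^{Q_0}$. This proves (a).

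For (b), apply to each monomial the polarization identity

$$z_1\cdots z_k=\frac{k^k}{k!}\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_k\Big(\frac1k\sum_l\varepsilon_lz_l\Big)^k\Big],$$

where the $\varepsilon_l$ are independent fair signs. It shows that $P$ is the mean of random functions $c\langle w,x\rangle^k$. Here $k\le Q_0$, the vector $w$ has $\|w\|_1\le1$ and at most $Q_0$ nonzero entries, and $|c|\le V=5(2e)^{Q_0}$.

By (A), an average of $O(nV^2\delta^{-2}\log(Q_0V/\delta))$ such functions is within $\delta$ of $P$. Each is approximated within $\delta$ by $O(Q_0V/\delta)$ ReLUs with direction $w$.

For a smooth nonpolynomial $\sigma$, $k+1$ units suffice for each term. Choose $b$ with $\sigma^{(k)}(b)\ne0$. The $k$-th difference quotients of $\theta\mapsto\sigma(\theta t+b)$ at $\theta=0$ converge to $\sigma^{(k)}(b)t^k$, uniformly for $t\in I$.

In both cases the error is at most $4\delta$ and the number of units is at most $ne^{CQ_0}$. One further unit restores the constant removed by the normalization. Take $Q=CQ_0$. $\square$

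*Proof of Theorem 2.* (a) We implement the $J$ Newton steps with deterministic anchors, starting from $0$. Suppose the network holds numbers in $[-5,5]$ within $t_{j-1}/2$ of all the $u_v^{(j-1)}$. By (5) they are valid anchors for Lemma 3.

The recursion of that lemma has the form $y=Ay+c$. The matrix $A$ is nilpotent, has order $O(S)$, and satisfies $\|A\|_{\infty\to\infty}\le1$; also $\|c\|_\infty\le14$. Each entry of $A$ and $c$ is a coordinate of $x$ or an $O(1/\kappa_J)$-Lipschitz function of at most $d$ of the stored numbers. After $O(\log S)$ repetitions of

$$(A,c)\mapsto(A^2,\;c+Ac),$$

the second component equals $y$. The exact iterates satisfy $\|A\|\le1$ and $\|c\|_\infty=O(S)$.

Compute the entries, and every product of two numbers, within $\eta$, using (B). While the error in $A$ is at most $1$, the errors in one repetition obey

$$\Delta A'\le3\Delta A+CS^2\eta,\qquad\Delta c'\le3\Delta c+CS\,\Delta A+CS\eta.$$

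The final error is thus at most $S^C\eta$. Take $\eta=t_J/(4S^C)$ and clip to $[-5,5]$, which ReLUs do exactly. The new numbers are within $t_j/7+t_J/4<t_j/2$ of the $u_v^{(j)}$.

Each step uses $O(\log S)$ layers and $(S/\delta)^C$ units, including those that pass values forward. The claim follows from (6).

(b) By (A), an average of $O(n\delta^{-2}\log(q/\delta))$ realizations of $F$ is within $2\delta$ of $f$. A stage of a realization is implemented by four hidden layers:

1. approximate the multipliers and rewards by (B);
2. clip them to their ranges;
3. form the products by Proposition 2, after scaling the rewards by $1/14$;
4. clip the average of the scores.

Accuracy $\eta$ in a stage costs $(\delta\eta)^{-C}$ units per walk. The exact stages are $O(K^2/\kappa_J)$-Lipschitz, so the total error is at most $Jq\eta$. Take $\eta=\delta/(Jq)$. There are at most $q$ walks per realization, which gives the stated size, and the depth is $O(J)$. $\square$

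## 5 Lower bounds and gaps

A *ridge function* is $G(\langle w,x\rangle)$ with $G$ continuous. Lower bounds for sums of ridge functions cover every continuous activation and place no restriction on the weights.

**Lemma 4.** *There is an absolute $c_1>0$ with the following property. For $k\ge4$, the function $g_k(x,y)=\cos(2\pi k^{3/2}\langle x,y\rangle)$ has distance at least $c_1$, on $I^k\times I^k$, from every sum of at most $2^{k-3}$ ridge functions.*

*Proof.* We bound the $L_2$ distance for independent $x,y$, uniform on the unit sphere of $\mathbb R^k$. The density of $t=\langle x,y\rangle$ is proportional to $(1-t^2)^{(k-3)/2}$. It is at least $c_0\sqrt k$ on $|t|\le k^{-1/2}$, with $c_0>0$ absolute.

That interval consists of $2k$ periods of the cosine. A polynomial of degree less than $k$ keeps its sign on at least $k$ of them. On each of these, its squared difference from the cosine has integral at least $k^{-3/2}/4$. So, in the expansion $g_k=\sum_sa_sP_s(t)$ in orthonormal polynomials,

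$$\sum_{s\ge k}a_s^2\ge c_0/4.$$

Let $Y_{s,1},\dots,Y_{s,m_s}$ be an orthonormal basis of the spherical harmonics of degree $s$. The addition theorem states that

$$P_s(\langle x,y\rangle)=m_s^{-1/2}\sum_lY_{s,l}(x)Y_{s,l}(y).$$

The matrix of coefficients of $g_k$ on the products $Y_{s,l}(x)Y_{s,l'}(y)$ is therefore $a_sm_s^{-1/2}$ times the identity.

A ridge function $G(\langle w,x\rangle+\langle w',y\rangle)$ is invariant under rotations of $x$ about $w$, and separately under rotations of $y$ about $w'$. The harmonics of degree $s$ invariant about an axis form a one-dimensional space. So the corresponding matrix of a ridge function has rank at most $1$.

For a sum of $N$ ridge functions, the squared error in this block is thus at least $a_s^2(1-N/m_s)$. For $s\ge k$ we have $m_s\ge\binom{2k-2}{k-2}\ge2^{k-2}$. Summing over these orthogonal blocks gives squared error at least $c_0/8$. $\square$

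**Theorem 3.** *There are absolute $c,C>0$ such that the following holds whenever $n$ is a power of $2$ and $\min(n,\Lambda/\epsilon)\ge C$. Some function on the balanced binary tree, with smooth constituents and path weight at most $\Lambda$, requires at least*

$$\exp\big(c\min\{n,(\Lambda/\epsilon)^{2/5}\}\big)$$

*ridge functions for accuracy $\epsilon$.*

*Proof.* Let $k\ge4$ be a power of $2$, and put $\Omega=4\pi k^{5/2}$. Consider a tree with leaves $x_1,y_1,\dots,x_k,y_k$. Use the constituent $uv/2$ on the lowest level, $\Omega^{-1}\cos(\Omega(u+v)/2)$ at the root, and $(u+v)/2$ in between.

All partial derivatives are bounded by $1/2$ on $I^2$. The tree therefore computes $g_k/\Omega$ with path weight $1$. Multiply the root by $\Lambda$, and ignore the remaining inputs. Apply Lemma 4 with the largest such $k$ for which $2k\le n$ and $c_1\Lambda/\Omega>\epsilon$. $\square$

Let $T_\lambda^n$ consist of the functions on the balanced binary tree with $n$ leaves whose constituents are $C^1$ maps $I^2\to I$, with both partial derivatives bounded by $\lambda$. Their path weight is at most $n^\beta$, where $\beta=\log_2(2\lambda)$. For each fixed $\lambda$, Theorem 2(a) approximates them by deep networks of size polynomial in $n/\epsilon$.

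**Corollary 2.** *If $\lambda\le1/2$, then $C(\epsilon)\,n$ shallow ReLU units suffice for accuracy $\epsilon$ on $T_\lambda^n$. If $\lambda>1/2$ and $n$ is large enough in terms of $\lambda$, some $f\in T_\lambda^n$ requires*

$$\exp\big(c_\lambda\,n^{2\beta/(2\beta+5)}\big)$$

*ridge functions for the fixed accuracy $c_1/4$, where $c_\lambda>0$.*

*Proof.* The first claim is Theorem 1.

For the second, let $k$ be the largest power of $2$ with $(n/2k)^\beta\ge\Omega/2$, where $\Omega=4\pi k^{5/2}$. Then $k$ has order $n^{2\beta/(2\beta+5)}$. On each block of $2k$ leaves, compute $g_k/\Omega$ as above.

Choose $\mu\in[1/2,\lambda]$ with $(2\mu)^{\log_2(n/2k)}=\Omega/2$. Let $\chi:\mathbb R\to I$ be smooth, 1-Lipschitz, and equal to the identity on $[-1/2,1/2]$. On all remaining levels use $\chi(\mu(u+v))$.

When every block receives the same input, the output is $g_k/2$. Ridge functions restrict to ridge functions on this diagonal, so Lemma 4 applies. $\square$

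## 6 Notes

1. **The remaining gap.** Fix $d$, and let $N$ be the worst-case shallow complexity. For large $\Lambda/\epsilon$, Theorems 1 and 3 place $\sup_n\log(N/n)$ between a power of $\Lambda/\epsilon$ and a quasi-polynomial. We have not closed this gap, and we conjecture that a power is correct. The upper bounds are far too large for practical use, and they say nothing about training.

2. **Kernel machines.** The polynomial in Theorem 1(a) lies in a fixed linear space of dimension at most $(n+1)^Q$. For fixed $d$ and $\Lambda/\epsilon$, one space of polynomial dimension therefore serves all graphs at once.

3. **Multiplication.** The exponential count of [14], discussed in [1], concerns matching the Taylor expansion of $x_1\cdots x_n$. Proposition 2 shows that it does not carry over to uniform approximation on the cube with inverse-polynomial accuracy. The natural tree for the product has $\Lambda=n$, so a representation of large path weight need not define a hard function.

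## 7 Where does the advantage of depth come from?

For Lipschitz constituents of bounded arity and a fixed accuracy, hierarchy and locality alone give no superpolynomial advantage over one hidden layer. Such an advantage requires unbounded path weight: the graph must be able to amplify small differences between intermediate values. On balanced binary trees, any fixed amount of amplification per level is already enough to produce it in the worst case.

## References

[1] T. Poggio, H. Mhaskar, L. Rosasco, B. Miranda, Q. Liao. Why and when can deep – but not shallow – networks avoid the curse of dimensionality: a review. arXiv:1611.00740.

[2] L. Venturi, S. Jelassi, T. Ozuch, J. Bruna. Depth separation beyond radial functions. *JMLR*, 2022.

[3] I. Safran, R. Eldan, O. Shamir. Depth separations in neural networks: what is actually being separated? *COLT*, 2019.

[4] Y. Zhang, J. Lee, M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.

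[5] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[6] A. Barron, J. Klusowski. Approximation and estimation for high-dimensional deep learning networks. Preprint, 2018.

[7] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[8] S. Huang, L. Fiorito, L. Rosasco, T. Poggio. Learning sparse compositional functions with norm-constrained neural networks. arXiv:2605.25608.

[9] Y. H. Lim, Q. Zhu, J. Selfridge, M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.

[10] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[11] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

[12] A. Daniely. Depth separation for neural networks. *COLT*, 2017.

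[13] Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

[14] H. Lin, M. Tegmark, D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.*, 2017.
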